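# A short proof of global convergence of SQP with an infeasibility safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov showed that linesearch sequential quadratic programming (SQP) needs no a priori bounds on its iterates, provided that constraint violation is not allowed to grow once it exceeds a positive threshold. If the constraints are convex and satisfy the Slater condition, the feasible set is bounded, and the subproblem matrices are uniformly bounded and uniformly positive definite, then the iterates are bounded and accumulate only at Karush–Kuhn–Tucker points. We give a short, self-contained proof of this theorem, based on one inequality for the subproblem. Evaluated at the current iterate, this inequality gives descent. Evaluated at a Slater point, it bounds the direction and the multiplier together. The proof needs only continuously differentiable data, so the original assumption of locally Lipschitz derivatives is removed. An example shows that the theorem fails when the threshold is zero.

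**Keywords** Sequential quadratic programming · Global convergence · Exact penalty function · Linesearch · Slater condition

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,m\}, \tag{1}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. At an iterate $x^k$, the SQP method selects a symmetric positive definite matrix $H_k$ and obtains a direction $d^k$, with a Lagrange multiplier $\mu^k$, from the subproblem

$$\begin{aligned}&\text{minimize } \langle f'(x^k),d\rangle+\tfrac12\langle H_kd,d\rangle\\ &\text{subject to } g_i(x^k)+\langle g_i'(x^k),d\rangle\le0,\quad i=1,\dots,m.\end{aligned}\tag{2}$$

It then moves along $d^k$ so as to reduce the penalty function

$$\psi_\beta(x)=f(x)+\beta p(x),\qquad p(x)=\sum_{i=1}^m\max\{0,g_i(x)\}, \tag{3}$$

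where $\beta>0$ is adjusted during the run.

Even if $D$ is compact, $\psi_\beta$ may be unbounded below for every $\beta$, so descent alone does not confine the iterates. Classical results, such as [4, Theorem 3.3] and [1, Proposition 4.14], therefore either require $f$ to be bounded below on the whole space or leave open whether accumulation points exist. Solodov [8] resolved this difficulty by adding to the linesearch the safeguard

$$p(x^{k+1})\le p(x^k)\quad\text{whenever } p(x^k)>\bar p, \tag{4}$$

with a fixed threshold $\bar p$. His setting, which is also ours, is the following.

- **(A1)** The functions $f,g_1,\dots,g_m$ are continuously differentiable on $\mathbb R^n$, each $g_i$ is convex, $D$ is bounded, and there are $\hat x\in\mathbb R^n$ and $\varepsilon>0$ with
$$g_i(\hat x)\le-\varepsilon,\quad i=1,\dots,m. \tag{5}$$
- **(A2)** The matrices $H_k$ are symmetric, and there are $c_2\ge c_1>0$ with
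$$c_1\|d\|^2\le\langle H_kd,d\rangle\le c_2\|d\|^2\quad\text{for all } d\in\mathbb R^n \text{ and all } k. \tag{6}$$
- **(A3)** The threshold $\bar p$ is positive.

Assuming also that $f'$ and $g'$ are Lipschitz-continuous on bounded sets, he proved that $\{x^k\}$ is bounded and that all its accumulation points are stationary for (1) [8, Theorem 1]. (Condition (6) is introduced in [8, Proposition 2] and is used in the proof of the theorem, although the statement of the theorem does not repeat it.)

Bolte and Pauwels [3, Sect. 1] describe the argument of [8] as "genuinely non-trivial", and we know of no other proof of the theorem. Their own SQP results concern different methods, in which the linearized constraints are penalized in the subproblem. They also assume that $f$ is bounded below on the set over which the penalty function is minimized.

Our purpose is to give a simpler proof for exactly the algorithm of [8]. It rests on the inequality

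$$\langle f'(x^k)+H_kd^k,\;x^k+d^k-y\rangle\le\langle\mu^k,g(y)\rangle\qquad\text{for all } y\in\mathbb R^n, \tag{7}$$

used once with $y=x^k$ and once with $y=\hat x$. The argument is shortened in three places.

1. In [8], the directions are bounded by comparing objective values in (2). The multipliers are treated separately, by normalizing them and reaching a contradiction along successively refined subsequences. Here both bounds are read off from (7) with $y=\hat x$.
2. In [8], boundedness of $\{x^k\}$ is split into three cases, the last of which tracks the times of leaving and re-entering the set $\{x\mid p(x)\le\bar p\}$. Here a one-step induction covers all cases.
3. In [8], the linesearch is analyzed twice: by directional derivatives to show that it terminates, and by Lipschitz estimates and a quoted stepsize bound to prove convergence. Here one mean value estimate serves both purposes, and Lipschitz continuity is not needed.

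The algorithm and the general plan are Solodov's, as is the observation that only steps taken from points with $p(x^k)\le\bar p$ have to be controlled. The descent estimate (15) below also appears in [8], together with a Lipschitz version of our bound on $p$ along the search direction. The other devices are classical. Bounding multipliers by evaluation at a Slater point is familiar from convex duality (see, e.g., [5]), and the Slater condition is used to control SQP multipliers in [1, 4]. Contracting an infeasible point towards a Slater point is the idea behind Robinson's error bound [6]. Analyzing an Armijo rule with merely continuous derivatives is standard [2, Sect. 1.2]. Our contribution is the way these devices are combined. Apart from elementary analysis and convexity, the proof uses only the fact that a feasible, strongly convex quadratic program has a unique solution and a Lagrange multiplier.

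As usual, $x$ is called a Karush–Kuhn–Tucker (KKT) point of (1) if, for some $\mu\in\mathbb R^m$,

$$f'(x)+\sum_{i=1}^m\mu_ig_i'(x)=0,\qquad \mu_i\ge0,\quad g_i(x)\le0,\quad \mu_ig_i(x)=0,\quad i=1,\dots,m. \tag{8}$$

## 2 The safeguarded algorithm and its global convergence

The optimality conditions for subproblem (2) read

$$f'(x^k)+H_kd^k+\sum_{i=1}^m\mu_i^kg_i'(x^k)=0, \tag{9}$$

$$\mu_i^k\ge0,\qquad g_i(x^k)+\langle g_i'(x^k),d^k\rangle\le0,\qquad \mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),d^k\rangle\big)=0, \tag{10}$$

for $i=1,\dots,m$. The method below is Algorithm 1 of [8].

**Algorithm 1** Fix $x^0\in\mathbb R^n$, $\bar p\ge0$, $\delta>0$ and $\sigma,\theta\in(0,1)$, and let $\beta_{-1}=0$. For $k=0,1,\dots$, perform the following steps.

1. Select $H_k$ and find $(d^k,\mu^k)$ satisfying (9) and (10). If $d^k=0$, stop.
2. Let $\gamma_k=\max\{\mu_i^k\mid g_i(x^k)>0\}$, with $\gamma_k=0$ when $x^k\in D$. Put $\beta_k=\gamma_k+\delta$ if $\beta_{k-1}\le\gamma_k$, and $\beta_k=\beta_{k-1}$ otherwise.
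3. Put
$$\Delta_k=\langle f'(x^k),d^k\rangle-\beta_kp(x^k)+\tfrac12\langle H_kd^k,d^k\rangle. \tag{11}$$
Call a stepsize $t$ *acceptable* if it satisfies both
$$\psi_{\beta_k}(x^k+td^k)\le\psi_{\beta_k}(x^k)+\sigma t\Delta_k, \tag{12}$$
$$p(x^k+td^k)\le p(x^k)\quad\text{in case } p(x^k)>\bar p. \tag{13}$$
4. Let $\alpha_k$ be the largest acceptable number among $1,\theta,\theta^2,\dots$, and put $x^{k+1}=x^k+\alpha_kd^k$.

We measure the error of linearization along $d^k$ by

$$e_k(t)=\max_{h\in\{f,g_1,\dots,g_m\}}\ \max_{0\le s\le t}\ \big|\langle h'(x^k+sd^k)-h'(x^k),d^k\rangle\big|. \tag{14}$$

The first proposition contains all that we need to know about a single iteration.

**Proposition 1** *Assume (A1)–(A3), and suppose that Algorithm 1 has reached $x^k$. Then Step 1 can be carried out, and (7) holds. If $d^k=0$, then $x^k$ is a KKT point of (1). Otherwise,*

$$\Delta_k\le-\tfrac12c_1\|d^k\|^2<0, \tag{15}$$

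*and $t\in(0,1]$ is acceptable whenever*

$$m\,e_k(t)\le\bar p\qquad\text{and}\qquad(1+m\beta_k)\,e_k(t)\le(1-\sigma)|\Delta_k|. \tag{16}$$

*In particular, $x^{k+1}$ is well defined.*

*Proof* By convexity, $\hat x-x^k$ is feasible in (2), so (9) and (10) have a solution. If $d^k=0$, these conditions reduce to (8). Using in turn (9), the equality in (10), and convexity, we obtain

$$\begin{aligned}\langle f'(x^k)+H_kd^k,\,x^k+d^k-y\rangle&=\sum_{i=1}^m\mu_i^k\langle g_i'(x^k),\,y-x^k-d^k\rangle\\&=\sum_{i=1}^m\mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),y-x^k\rangle\big)\le\langle\mu^k,g(y)\rangle,\end{aligned}$$

which is (7).

Now let $d^k\ne0$. Step 2 ensures $\gamma_k\le\beta_k$, so (7) with $y=x^k$ gives

$$\langle f'(x^k),d^k\rangle+\langle H_kd^k,d^k\rangle\le\langle\mu^k,g(x^k)\rangle\le\beta_kp(x^k).$$

In view of (11) and (6), this proves (15).

For $t\in(0,1]$, the mean value theorem and (10) yield

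$$\begin{aligned}f(x^k+td^k)&\le f(x^k)+t\langle f'(x^k),d^k\rangle+te_k(t),\\ g_i(x^k+td^k)&\le(1-t)g_i(x^k)+te_k(t),\qquad i=1,\dots,m.\end{aligned}$$

Taking positive parts in the second line and summing over $i$, and then using the first line and (11), we get

$$\begin{aligned}p(x^k+td^k)&\le p(x^k)+t\big(m\,e_k(t)-p(x^k)\big),\\ \psi_{\beta_k}(x^k+td^k)&\le\psi_{\beta_k}(x^k)+t\big(\Delta_k+(1+m\beta_k)e_k(t)\big).\end{aligned}$$

Thus the two conditions in (16) imply (13) and (12), respectively. Both hold for small $t$, because $e_k(t)\to0$ as $t\downarrow0$. $\square$

We turn to boundedness. A bound on $p(x^k)$ alone controls the whole triple $(x^k,d^k,\mu^k)$, and we shall use this fact twice.

**Proposition 2** *Assume (A1)–(A3), and suppose that Algorithm 1 does not stop. Then $\{(x^k,d^k,\mu^k)\}$ is bounded, and $\beta_k$ is constant for all large $k$.*

*Proof* We claim that, for each $c\ge0$, the triples $(x^k,d^k,\mu^k)$ with $p(x^k)\le c$ form a bounded set. For these $k$, put $u^k=x^k-\hat x$, and let $\lambda=\varepsilon/(c+\varepsilon)$. By convexity and (5),

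$$g_i(\hat x+\lambda u^k)\le\lambda c-(1-\lambda)\varepsilon=0,\qquad i=1,\dots,m,$$

so $\hat x+\lambda u^k$ lies in the bounded set $D$. Hence some constant $M$ bounds both $\|u^k\|$ and $\|f'(x^k)\|$ for all these $k$. Inequality (7) with $y=\hat x$, together with (5) and (6), now gives

$$\begin{aligned}c_1\|d^k\|^2+\varepsilon\|\mu^k\|_1&\le-\langle f'(x^k),u^k+d^k\rangle-\langle H_kd^k,u^k\rangle\\&\le M^2+(1+c_2)M\|d^k\|.\end{aligned}\tag{17}$$

This bounds $\|d^k\|$, and then $\|\mu^k\|_1$, proving the claim.

Apply the claim with $c=\bar p$. Since $\|x^{k+1}-x^k\|\le\|d^k\|$ and $p$ is continuous, there is $C\ge p(x^0)$ such that $p(x^{k+1})\le C$ whenever $p(x^k)\le\bar p$. For every other $k$, (13) gives $p(x^{k+1})\le p(x^k)$. By induction, $p(x^k)\le C$ for all $k$. The claim with $c=C$ then shows that the entire sequence of triples is bounded.

Finally, $\beta_k\le\delta+\sup_j\|\mu^j\|_1$ for all $k$, and each change made in Step 2 raises the parameter by at least $\delta$. So there are only finitely many changes. $\square$

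We can now prove [8, Theorem 1], without its Lipschitz assumption.

**Theorem 1** *Assume (A1)–(A3). From any starting point, Algorithm 1 either stops at a KKT point of (1) or generates a bounded infinite sequence $\{(x^k,\mu^k)\}$. In the latter case, $d^k\to0$ and every accumulation point of $\{x^k\}$ is a KKT point of (1).*

*Proof* By Propositions 1 and 2, we need only consider an infinite run, in which $\{(x^k,d^k,\mu^k)\}$ is bounded and $\beta_k=\beta$ for all $k\ge k_0$. The segments $[x^k,x^k+d^k]$ then lie in one closed ball, on which $f'$ and $g'$ are uniformly continuous. Therefore $\sup_ke_k(t)\to0$ as $t\downarrow0$.

Fix $\eta>0$. By this uniformity and (A3), a single $t=\theta^j$ satisfies (16) for all $k\ge k_0$ with $|\Delta_k|\ge\eta$. For each such $k$ we have $\alpha_k\ge t$, so that, by (12),

$$\psi_\beta(x^{k+1})\le\psi_\beta(x^k)-\sigma t\eta.$$

The sequence $\{\psi_\beta(x^k)\}_{k\ge k_0}$ is nonincreasing by (12) and (15), and it is bounded because $\{x^k\}$ is. Hence there are only finitely many such $k$. As $\eta$ was arbitrary, $\Delta_k\to0$, and (15) gives $d^k\to0$. By (6), also $H_kd^k\to0$.

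If $\bar x$ is an accumulation point of $\{x^k\}$, some subsequence of $\{(x^k,\mu^k)\}$ converges to a pair $(\bar x,\bar\mu)$. In the limit along this subsequence, (9) and (10) become (8). $\square$

The proof is complete, and the following two remarks only comment on its assumptions.

*Remark 1* In [8, Proposition 2], boundedness of $\{x^k\}$ alone is obtained under (A2) without the Slater condition, in two situations. Our induction covers both, since it only needs bounded level sets of $p$ and a bound on $d^k$ when $p(x^k)\le\bar p$.

In the first situation, $g$ is convex and $D$ is nonempty and bounded. If one level set of a finite convex function is nonempty and bounded, then all its level sets are bounded [7, Corollary 8.7.1], and this applies to $p$. The bound on $d^k$ follows from (17) with any $\hat x\in D$ and $\varepsilon=0$.

In the second, $g$ may be nonconvex, but $\bar p=0$, the subproblems are feasible, and $p$ has bounded level sets. Inequality (7) with $y=x^k$ requires no convexity, and for $x^k\in D$ it gives $c_1\|d^k\|\le\|f'(x^k)\|$.

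*Remark 2* Theorem 1 is false for $\bar p=0$. Consider

$$\text{minimize } x_1\quad\text{subject to } x_1^2+x_2^2-1\le0,$$

with $H_k=I$, $\theta=1/4$, $\delta=1$, any $\sigma\in(0,1)$, and $x^0=(1/3,1)$. Assumptions (A1) and (A2) hold.

Suppose that $x^k=(s,1)$ with $s=4^{-k}/3$. Since $s^2-2s<0$, the unconstrained minimizer $(-1,0)$ is strictly feasible in (2). Hence $d^k=(-1,0)$, $\mu^k=0$, $\beta_k=1$ and $\Delta_k=-\tfrac12-s^2>-1$. As $p(x^k+td^k)=(s-t)^2$, condition (13) means $t\le2s$. Any such $t>0$ reduces $\psi_1$ by at least $t$, and so also satisfies (12). Thus $\alpha_k=4^{-k-1}=3s/4$ and $x^{k+1}=(s/4,1)$.

By induction, $x^k\to(0,1)$. This is not a KKT point, because the gradients of the objective and of the constraint there are $(1,0)$ and $(0,2)$.
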